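# Ordinal Embedding beyond Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordinal embedding places objects in a space so that prescribed comparisons between their dissimilarities hold. For the distances of a tree, two hyperbolic dimensions suffice, but real hierarchies contain cycles. We determine the cost of cycles for every graph. Let $b$ be the number of vertices in its largest biconnected component, and allow arbitrary edge lengths and attached trees. Our main theorem states that the worst-case dimension of the best inner-product model lies between $b/80$ and $b+3$. These models include Euclidean, spherical and hyperbolic space as well as dual encoders. In particular, adding one edge to a weighted tree on $N$ vertices can raise the dimension from a constant to $\Omega(N)$ in all of them. For hyperbolic space itself, any violation of the four-point condition can have this effect. Riemannian products escape both lower bounds: dimension $O(k\log N)$ suffices for treewidth $k$, and dimension five suffices for every graph with one cycle.

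**Keywords:** Ordinal Embedding, Hyperbolic Space, Inner-product Model, Product Space, Biconnected Component

## 1. Introduction

This paper asks how many dimensions are needed to preserve the order of the distances in a graph. Given a graph $\mathcal G$ with shortest-path distance $d_{\mathcal G}$, we seek representations of its vertices whose dissimilarity $M$ satisfies

$$d_{\mathcal G}(i,j)<d_{\mathcal G}(k,l)\ \Rightarrow\ M(i,j)<M(k,l). \tag{1}$$

The comparisons with $i=k$ are called triplets. They describe how each object ranks the others.

Suzuki et al. (2019) argued that the embedding space should be chosen to fit the structure of the data. Using the construction of Sarkar (2011), they showed that (1) can be met in the hyperbolic plane for every tree. They also showed that no fixed Euclidean dimension serves all trees, even for triplets.

However, the data that motivate hyperbolic embedding are usually not trees. The citation network in their experiments has cycles, and a taxonomy acquires one as soon as a concept has two parents. One would hope that a few cycles cost a few dimensions, or that a more flexible geometry absorbs them. We show that the first hope is false, and we identify the graph parameter that decides the second for all models based on an inner product.

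The contributions are the following.

- **Hyperbolic space (Section 4).** If a weighted graph has a tree metric, the hyperbolic plane suffices whatever trees are attached to it. Otherwise, attaching leaves can force a dimension linear in their number. A single 4-cycle is enough.
- **Inner-product models (Section 5).** For every graph, the optimal worst-case dimension equals the size of the largest biconnected component, up to an absolute constant factor. This is our main result. Polynomial lower bounds persist for graphs with one cycle and unit edge lengths.
- **Product spaces (Section 6).** A Riemannian product of $O(k\log N)$ hyperbolic planes and lines preserves all comparisons in any weighted graph of treewidth $k$. For one cycle, two hyperbolic planes and a circle suffice. This separates mixed curvature from constant curvature by $5$ against $\Omega(N)$.

## 2. Related Work

Arbitrary ordinal data on $N$ objects can be embedded in $N-1$ Euclidean dimensions, and $\Omega(N)$ can be necessary (Bilu and Linial, 2005), even for triplets (Chatziafratis and Indyk, 2023). These worst-case bounds are obtained by counting orders. Counting gives nothing for weighted graphs with one cycle, which produce only $2^{O(N\log N)}$ orders. Alon et al. (2008) studied embeddings that may invert nearly equal distances. Tabaghi et al. (2020) bounded Euclidean and spherical dimension through ordinal capacity, which is infinite for every hyperbolic space. Explicit rankings of high dimension appear in the theory of Euclidean preferences (Bogomolnaia and Laslier, 2007). Our inner-product dimension for triplets is essentially the monotone rank studied by Lienkaemper (2023).

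Several spaces have been proposed for graphs with cycles. Gu et al. (2019) introduced products of constant-curvature spaces and tested them on rings of trees, and Law and Stam (2020) used indefinite inner products. Ashworth et al. (2026) study isometric embeddings in products of trees with the supremum norm. The closest positive result is that of Gokhale et al. (2026), who represent reachability in directed graphs of treewidth $k$ by inner products in dimension $O(k\log N)$. Our main theorem rules out such a bound for distance rankings, already when $k=2$. To our knowledge, no growing lower bound on hyperbolic ordinal dimension was previously known for graphs with one cycle.

## 3. Hyperbolic Geometry and Graphical Data

This section fixes notation and recalls the facts used later.

**Notations** We write $[n]=\{1,\dots,n\}$. The symbols $\mathbf 1$, $\mathbf I$ and $\mathbf J$ denote the all-ones vector, the identity matrix and the all-ones matrix. Input graphs are finite, simple, undirected and connected, with at least one edge. A *weighted* graph has positive edge lengths. We write $d$ for $d_{\mathcal G}$ when the graph is clear.

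**Hyperbolic Geometry** Let $\mathcal H^D$ be $D$-dimensional hyperbolic space of curvature $-1$. Changing the curvature only rescales distances. In the hyperboloid model, $\cosh d_{\mathcal H}$ is a bilinear form on $\mathbb R^{D+1}$. Put $\sigma=\sinh(d_{\mathcal H}/2)$. Then every matrix of values of $\sigma^2=(\cosh d_{\mathcal H}-1)/2$ has rank at most $D+2$. In the Poincaré ball,

$$\sigma(x,y)=\frac{\|x-y\|}{\sqrt{(1-\|x\|^2)(1-\|y\|^2)}},$$

so the Euclidean inequality of Ptolemy gives

$$\sigma(u,y)\,\sigma(x,z)\le\sigma(u,x)\,\sigma(y,z)+\sigma(u,z)\,\sigma(x,y). \tag{2}$$

**Fact 1 (Sarkar, 2011)** *For every weighted tree $\mathcal T$ there are maps $f_\lambda$ from its vertices to $\mathcal H^2$ such that $d_{\mathcal H}(f_\lambda(u),f_\lambda(v))/\lambda\to d_{\mathcal T}(u,v)$ for all $u,v$ as $\lambda\to\infty$.*

**Graphical Ordinal Data**

**Definition 2** *A* block *(biconnected component) of $\mathcal G$ is a bridge or a maximal 2-connected subgraph. We write $b(\mathcal G)$ for the largest number of vertices in a block. A* tree extension *of $\mathcal G$ is obtained by attaching any number of trees, each at a single vertex.*

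Tree extensions create no cycles and do not change $b(\mathcal G)$. The trees are exactly the graphs with $b(\mathcal G)=2$. The next terms follow Suzuki et al. (2019).

**Definition 3** *A real function $M$ on pairs of vertices is* non-contradictory *to the graphical ordinal data (GOD) of $\mathcal G$ if (1) always holds. It is non-contradictory to the graphical ordinal triplet data (GOTD) if (1) holds whenever $i=k$ and $i,j,l$ are distinct. For an embedding in a metric space, $M$ is the distance between the images.*

Ties impose no constraint. We prove upper bounds for GOD and lower bounds for GOTD, so every result holds for both.

## 4. Hyperbolic Ordinal Embedding

We first locate the limit of the known guarantee. A finite metric is a *tree metric* if it is isometric to a subset of a weighted tree. By Buneman (1974), this is equivalent to the four-point condition

$$d(o,y)+d(x,z)\le\max\{d(o,x)+d(y,z),\ d(o,z)+d(x,y)\}\quad\text{for all }o,x,y,z. \tag{3}$$

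**Theorem 4** *Let $\mathcal G$ be a weighted graph.*

1. *If $d_{\mathcal G}$ is a tree metric, then after attaching any weighted trees there is an embedding in $\mathcal H^2$ that is non-contradictory to the GOD.*
2. *Otherwise, for every $n\ge1$ one can attach $2n+3$ leaves so that every embedding in $\mathcal H^D$ that is non-contradictory to the GOTD has $D\ge n/4-2$.*

**Corollary 5** *The weighted tree extensions of a graph $\mathcal G$, with all lengths arbitrary, have bounded hyperbolic dimension if and only if $b(\mathcal G)\le3$. For each $N\ge9$, some 4-cycle with $N-4$ weighted leaves needs dimension at least $N/8-3$.*

All theorems are proved in the Supplementary Materials. For the corollary, triangles can be replaced by tripods, so $b(\mathcal G)\le3$ always gives a tree metric. A larger block contains a cycle with at least four vertices. Dividing this cycle into four arcs of length one and making all other edges long violates (3). The last claim takes $n=\lfloor(N-7)/2\rfloor$.

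**Remark 6** *The violation of (3) may be arbitrarily small. Hence small Gromov hyperbolicity, even together with treewidth two, gives no sublinear bound on the hyperbolic dimension.*

## 5. Inner-Product Ordinal Embedding

Theorem 4 relies on (2), which a different geometry need not satisfy. We therefore pass to a much larger class of models.

### 5.1. Problem Settings

**Definition 7** *An* inner-product embedding *of dimension $D$ gives each vertex $u$ two vectors $\boldsymbol x_u,\boldsymbol y_u\in\mathbb R^D$ and uses the dissimilarity $M(u,v)=\boldsymbol x_u^\top\boldsymbol y_v$.*

Equivalently, $M$ is any matrix of rank at most $D$, with no symmetry or sign condition. An embedding in $D$-dimensional Euclidean, spherical or hyperbolic space gives an inner-product embedding of dimension at most $D+2$ with the same comparisons. To see this, apply $t^2$, $-\cos t$ or $\cosh t$ to the distance. Dual encoders and models scored by an indefinite bilinear form are included directly.

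### 5.2. Optimal Dimension

**Theorem 8** *Let $\mathcal G$ be any graph, and put $b=b(\mathcal G)$.*

1. *Every tree extension of $\mathcal G$, with any edge lengths, has an inner-product embedding of dimension $b+3$ that is non-contradictory to its GOD.*
2. *Some tree extension of $\mathcal G$ with at most $b$ new vertices has edge lengths for which every inner-product embedding that is non-contradictory to the GOTD has dimension at least $b/80$.*

**Corollary 9** *For every $N\ge6$ there is a weighted graph with $N$ vertices and exactly one cycle whose GOTD need inner-product dimension at least $(N-1)/160$.*

The corollary follows by applying Theorem 8 to a cycle on $\lfloor N/2\rfloor$ vertices and padding with leaves. Its order is the worst possible, since $M=d_{\mathcal G}$ has rank at most $N$. After any edge of the cycle is deleted, $\mathcal H^2$ suffices.

**Remark 10 (Technical contribution of Theorem 8)** *The upper bound extends Sarkar's construction from edges to blocks. Each block acts by diagonal matrices built from the classical Fréchet distance coordinates. The blocks are placed in general position, as in ping-pong arguments, and three extra coordinates keep every leading coefficient positive. For the lower bound, we find in every 2-connected graph two large vertex sets that behave like opposite arcs of a cycle. Their triplets force a matrix with a large diagonal, however each object rescales its own dissimilarities.*

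### 5.3. Unit Edge Lengths

The lower bound in Theorem 8 uses exponentially varying lengths. With unit lengths, as in Suzuki et al. (2019), one cycle still has a polynomial cost.

**Theorem 11** *For all large $N$ there are unweighted graphs with $N$ vertices and exactly one cycle whose GOTD need, respectively,*

1. *hyperbolic dimension $\Omega(N^{2/3})$;*
2. *inner-product dimension $\Omega(N^{1/3})$, with the graph having maximum degree three.*

## 6. Product Spaces vs. Constant Curvature

In a Riemannian product, the squared distance is the sum of the squared distances in the factors. Such spaces overcome the preceding lower bounds.

**Bounded Treewidth Case**

**Theorem 12** *Let $\mathcal G$ be a weighted graph with $N$ vertices and treewidth $k$, and put $m=(k+1)(\lfloor\log_2N\rfloor+1)$. Then $\mathcal G$ has an embedding in $(\mathcal H^2\times\mathbb R)^{m+1}$ that is non-contradictory to its GOD.*

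**One Cycle Case**

**Theorem 13** *Every weighted graph with exactly one cycle has an embedding in $\mathcal H^2\times\mathcal H^2\times\mathbb S^1$ that is non-contradictory to its GOD, where $\mathbb S^1$ is a circle of suitable radius.*

**Remark 14** *The graphs of Corollary 9 need dimension $\Omega(N)$ in Euclidean, spherical and hyperbolic space, and only five in a product of mixed curvature. This proves, for ordinal data, an advantage of the kind that Gu et al. (2019) observed experimentally on rings of trees.*

## 7. Conclusion

The guarantee for hyperbolic ordinal embedding survives the attachment of arbitrary trees exactly for tree metrics. For general inner-product models, the dimension is governed by the largest block. Riemannian products can do much better, with dimension controlled by treewidth up to a logarithmic factor. We do not know whether Theorem 12 is optimal. All results concern exact preservation of comparisons. The constructions use large coordinates, and we make no claim about their numerical conditioning.

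## References

N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 18, 2009.

N. Alon, M. Bădoiu, E. D. Demaine, M. Farach-Colton, M. Hajiaghayi, and A. Sidiropoulos. Ordinal embeddings of minimum relaxation: general properties, trees, and ultrametrics. *ACM Transactions on Algorithms*, 4(4), 2008.

F. Ashworth, O. Clarke, J. Giansiracusa, J. Jones, J. Quijas-Aceves, and Y. Ren. The phylogenetic rank of a graph. arXiv:2609.19372, 2026.

Y. Bilu and N. Linial. Monotone maps, sphericity and bounded second eigenvalue. *Journal of Combinatorial Theory B*, 95, 2005.

A. Bogomolnaia and J.-F. Laslier. Euclidean preferences. *Journal of Mathematical Economics*, 43, 2007.

P. Buneman. A note on the metric properties of trees. *Journal of Combinatorial Theory B*, 17, 1974.

V. Chatziafratis and P. Indyk. Dimension-accuracy tradeoffs in contrastive embeddings for triplets, terminals & top-k nearest neighbors. arXiv:2312.13490, 2023.

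C. Gavoille, D. Peleg, S. Pérennes, and R. Raz. Distance labeling in graphs. *Journal of Algorithms*, 53, 2004.

P. Gokhale, P. Indyk, Y. Liu, S. Silwal, T. C. Wang, and H. Xu. Compact geometric representations of hierarchies. arXiv:2606.18520, 2026.

A. Gu, F. Sala, B. Gunel, and C. Ré. Learning mixed-curvature representations in product spaces. In *International Conference on Learning Representations*, 2019.

M. T. Law and J. Stam. Ultrahyperbolic representation learning. In *Advances in Neural Information Processing Systems*, 2020.

A. Lempel, S. Even, and I. Cederbaum. An algorithm for planarity testing of graphs. In *Theory of Graphs: International Symposium*, 1967.

C. Lienkaemper. Using oriented matroids to find low rank structure in presence of nonlinearity. arXiv preprint, 2023.

N. Robertson and P. D. Seymour. Graph minors. II. Algorithmic aspects of tree-width. *Journal of Algorithms*, 7, 1986.

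R. Sarkar. Low distortion Delaunay embedding of trees in hyperbolic plane. In *International Symposium on Graph Drawing*, 2011.

A. Suzuki, J. Wang, F. Tian, A. Nitanda, and K. Yamanishi. Hyperbolic ordinal embedding. In *Asian Conference on Machine Learning*, 2019.

P. Tabaghi, J. Peng, O. Milenkovic, and I. Dokmanić. Geometry of similarity comparisons. arXiv:2006.09858, 2020.

## Supplementary Materials

### A. A Rank Bound

The lower bounds use two standard trace estimates. For the second, see Alon (2009).

**Lemma 15** *Let $B$ be a real $n\times n$ matrix.*

1. *If $B_{ii}\ne0$ and $\sum_j|B_{ij}|\le\kappa|B_{ii}|$ for all $i$, then $\operatorname{rank}B\ge n/\kappa$.*
2. *If $B$ is symmetric, $B_{ii}=1$, and $|B_{ij}|\le\varepsilon$ for $i\ne j$, then $\operatorname{rank}B\ge n/(1+n\varepsilon^2)$.*

**Proof** For the first claim, divide each row by its diagonal entry. The trace becomes $n$, every eigenvalue has modulus at most $\kappa$, and at most $\operatorname{rank}B$ eigenvalues are nonzero. The second follows from $(\operatorname{tr}B)^2\le\operatorname{rank}B\cdot\sum_{i,j}B_{ij}^2$. ∎

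### B. Proof of Theorem 4

Attaching trees to a tree metric gives a tree metric, so part 1 follows from Fact 1. For part 2, we show that a violation of (3) confines a range of distances to a bounded ratio.

**Lemma 16** *Take an embedding in $\mathcal H^D$ that is non-contradictory to the GOTD, and let $M=\sigma^2$. Let $u,x,y,z$ be distinct vertices with $d(x,z)>\max\{d(x,y),d(y,z)\}$. If $d(u,v)$ and $d(u,v')$ are both greater than $\max\{d(u,x),d(u,z)\}$ and less than $d(u,y)$, then $M(u,v')<4M(u,v)$.*

**Proof** The triplets at $x$ and $z$ give $\sigma(x,z)>\max\{\sigma(x,y),\sigma(y,z)\}$. By (2) and the triplets at $u$,

$$\sigma(u,v')<\sigma(u,y)\le\sigma(u,x)+\sigma(u,z)<2\sigma(u,v).\qquad∎$$

Suppose that $o,x_0,y_0,z_0$ violate (3). Attach leaves $x,y,z$ to $x_0,y_0,z_0$, with lengths satisfying

$$\begin{aligned}
d(y_0,z_0)-d(x_0,z_0)&<\ell_x-\ell_y<d(o,y_0)-d(o,x_0),\\
d(x_0,y_0)-d(x_0,z_0)&<\ell_z-\ell_y<d(o,y_0)-d(o,z_0).
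\end{aligned}$$

Both intervals are nonempty because (3) fails, and a large $\ell_y$ makes all lengths positive. The left inequalities give $d(x,z)>\max\{d(x,y),d(y,z)\}$. The right ones give $\max\{d(o,x),d(o,z)\}<d(o,y)$. Attach leaves $u_1,\dots,u_{2n}$ to $o$, with strictly increasing lengths lying strictly between these last two numbers.

For fixed $i$, the values $M(u_i,u_j)$ with $j\ne i$ increase with $j$. By Lemma 16 they lie in $[m_i,4m_i]$, where $m_i>0$ is their minimum. Also $M(u_i,u_i)=0$. For $i,j\in[n]$ put

$$B_{ij}=M(u_{2i-1},u_{2j})-M(u_{2i-1},u_{2j-1}).$$

Then $B_{ii}\ge m_{2i-1}$, and monotonicity gives $\sum_{j\ne i}|B_{ij}|\le3m_{2i-1}$. Lemma 15 yields $D+2\ge\operatorname{rank}B\ge n/4$. ∎

### C. Proof of Theorem 8: Upper Bound

Number the blocks of the weighted extension $1,2,\dots$. Each has at most $b$ vertices. For every integer $\beta\ge0$ define

$$F_\beta=\begin{bmatrix}\mathbf I_b&\beta^2\mathbf 1&-2\beta\mathbf 1&\mathbf 1\end{bmatrix},\qquad E_\beta=\begin{bmatrix}\mathbf I_b&\mathbf 1&\beta\mathbf 1&\beta^2\mathbf 1\end{bmatrix}^\top .$$

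Then

$$F_\beta E_\gamma=\mathbf I_b+(\beta-\gamma)^2\mathbf J. \tag{4}$$

This matrix is the identity if $\beta=\gamma$, and has positive entries otherwise.

Fix $\tau>0$. List the vertices of block $\beta$ as $z_1,\dots,z_b$, with repetitions if necessary. For $u,v$ in this block put

$$\Lambda_{uv}=\operatorname{diag}\big(e^{\tau(d(z_t,v)-d(z_t,u))}\big)_{t\in[b]},\qquad g_{uv}=\mathbf I_{b+3}+E_\beta(\Lambda_{uv}-\mathbf I_b)F_\beta .$$

Since $F_\beta E_\beta=\mathbf I_b$, we have $g_{uv}g_{vw}=g_{uw}$ and $g_{uu}=\mathbf I$ within a block. Every cycle lies in one block, so the product of these matrices along any closed walk is the identity. We may therefore define $g_{uv}$ for all $u,v$ as the product along any walk from $u$ to $v$. Fix a vertex $o$ and put

$$M(u,v)=\mathbf 1^\top F_0\,g_{uv}\,E_0\mathbf 1=\big(\mathbf 1^\top F_0\,g_{uo}\big)\big(g_{ov}E_0\mathbf 1\big).$$

This is an inner-product embedding of dimension $b+3$.

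Let $u\ne v$ lie in block $\beta$. We have $d(z_t,v)-d(z_t,u)\le d(u,v)$, with equality when $z_t=u$. As $d(u,v)>0$, it follows that

$$e^{-\tau d(u,v)}g_{uv}\to E_\beta\Pi F_\beta\qquad(\tau\to\infty),$$

where $\Pi$ is a nonzero diagonal matrix of zeros and ones.

For arbitrary $u\ne v$, a shortest path splits into shortest paths through distinct blocks $\beta_1,\dots,\beta_p$. Multiplying the corresponding limits gives

$$e^{-\tau d(u,v)}M(u,v)\to\mathbf 1^\top(F_0E_{\beta_1})\Pi_1(F_{\beta_1}E_{\beta_2})\Pi_2\cdots\Pi_p(F_{\beta_p}E_0)\mathbf 1 .$$

By (4), every matrix in parentheses has positive entries, so the limit is positive. Also $M(u,u)=b$. Thus $\tau^{-1}\log M(u,v)\to d(u,v)$ for all pairs, and (1) holds for large $\tau$. ∎

### D. Proof of Theorem 8: Lower Bound

We use the $st$-ordering theorem of Lempel et al. (1967). It states that if $st$ is an edge of a 2-connected graph, the vertices can be ordered with $s$ first and $t$ last so that every other vertex has an earlier and a later neighbor.

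Let $S,T$ be disjoint, nonempty, connected vertex sets. Call a set disjoint from $S\cup T$ a *strand* if it can be ordered so that each of its vertices has both a neighbor that is earlier or in $S$, and a neighbor that is later or in $T$.

**Lemma 17** *Let $n\ge1$. Every 2-connected graph $\mathcal K$ with at least $8n+8$ vertices has such sets $S,T$ with two disjoint strands $U,W$, each of size at least $n$.*

**Proof** Cutting an $st$-ordering in the middle partitions the vertices into connected sets $X,Y$, each of size at least $4n+4$.

If $Z$ is a block of the induced graph $\mathcal K[X]$, each component of $\mathcal K[X]-Z$ has exactly one neighbor in $Z$. Choose $Z$ to minimize the size of the largest component. We claim that every component then has size at most $|X|/2$. Otherwise, let $C$ be the largest and $z$ its neighbor in $Z$. Replace $Z$ by the block containing an edge from $z$ to $C$. Each new component is a proper subset of $C$ or is disjoint from $C$, which contradicts the choice of $Z$. Choose a block $Z'$ of $\mathcal K[Y]$ in the same way.

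*Case 1: $|Z|>|X|/4$ and $|Z'|>|Y|/4$.* Both blocks have at least $n+2\ge3$ vertices, so they are 2-connected. By Menger's theorem they are joined by two disjoint paths that meet $Z\cup Z'$ only at their ends. Let $S,T$ be the vertex sets of these paths, and let $s,t$ be their ends in $Z$. An $st$-ordering of $Z$, with the edge $st$ added if necessary, shows that $U=Z\setminus\{s,t\}$ is a strand. The same argument in $Z'$ gives $W$.

*Case 2: without loss of generality, $|Z|\le|X|/4$.* Put $S=Z$ and $T=Y$. The components of $\mathcal K[X]-Z$ have total size at least $3|X|/4$. Some union $U$ of them has size between $|X|/4$ and $|X|/2$: take one component of size at least $|X|/4$ if there is one, and otherwise add components greedily. The union $W$ of the others has size at least $|X|/4$.

In $\mathcal K[U\cup S\cup T]$, contract $S$ and $T$ to vertices $s$ and $t$, and add the edge $st$. The result stays connected when any one vertex is deleted:

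- If $t$ is deleted, each component in $U$ still has its neighbor in $S$.
- If $s$ is deleted, each component in $U$ has a neighbor in $T$, since otherwise its unique neighbor in $Z$ would be a cut vertex of $\mathcal K$.
- If a vertex of $U$ is deleted, every other vertex of $U$ still has a path in $\mathcal K$ to $S\cup T$. This path stays in $U$ until it first reaches $S\cup T$.

An $st$-ordering now shows that $U$ is a strand. The same holds for $W$. ∎

If $b\le80$, attach a path with two edges. This creates a strict triplet, so the dimension is at least $1\ge b/80$. Now let $b>80$. Put $n=\lfloor b/8\rfloor-1$ and apply Lemma 17 to a largest block.

**Edge lengths** Put $x_j=4^j$ and $L=4^{n+1}$. Let $u_1,\dots,u_n$ be the first $n$ vertices of $U$. Let $w_1,\dots,w_n$ be the last $n$ vertices of $W$, in reverse order. Choose a height function $h$ that equals $0$ on $S$ and $L$ on $T$, and is strictly increasing with values in $(0,L)$ along each strand, such that

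$$h(u_j)=x_j,\qquad h(w_j)=L-x_j .$$

Give each edge inside $U\cup S\cup T$ or inside $W\cup S\cup T$ the absolute difference of its end heights as its length. Give every other edge length $2L$. The zero lengths inside $S$ and $T$ will be removed below.

Every strand vertex has a descending path to $S$ and an ascending path to $T$. A path from $U$ to $W$ that avoids the edges of length $2L$ must meet $S\cup T$, and its length is the total variation of $h$ along it. Therefore

$$d(u_i,w_j)=\min\{x_i+L-x_j,\ L-x_i+x_j\}=L-|x_i-x_j|,\qquad d(u_i,u_j)\le x_i+x_j .$$

**Attached trees** For $j\in[n]$, attach three leaves as follows.

| Leaf | Attached to | Edge length | Distance from $u_i$, minus $L$ |
|---|---|---|---|
| $p_j$ | $w_j$ | $x_j-j/n$ | $\min\{x_i,\,2x_j-x_i\}-j/n$ |
| $q_j$ | $w_j$ | $1$ | $1-\lvert x_i-x_j\rvert$ |
| $c_j$ | $u_j$ | $L-x_j-2$ | at most $x_i-2$, and $-x_i-2$ if $j=i$ |

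For $2\le i\le n-1$, the table gives these strict comparisons of distances from $u_i$:

- **(a)** The distances to $p_j$ increase up to $j=i$ and then decrease. So do those to $q_j$.
- **(b)** The leaf $p_i$ is the farthest of the $3n$ leaves.
- **(c)** The leaf $p_{i-1}$ is closer than $q_i$, and $q_{i+1}$ is closer than $c_i$.

For (c), the inequalities are $-x_i/2-(i-1)/n<1$ and $1-3x_i<-x_i-2$.

Strict comparisons survive small changes of the lengths. First make the zero lengths positive. Next perturb the leaf lengths so that each $u_i$ has distinct distances to the $3n$ leaves. Then attach to each $u_j$ a leaf $c_j'$ whose edge is slightly longer than that of $c_j$. Take the difference so small that, among the $4n$ leaves, $c_j'$ immediately follows $c_j$ in the ranking from every $u_i$.

Finally, attach a leaf $r_i$ to each $c_i$ by an edge of length one. We have added $5n\le b$ vertices. Among the vertices $p_j,q_j,c_j,c_j'$, the closest to $r_i$ is $c_i$, and $r_i$ ranks the others as $u_i$ does.

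**Rank** Let $M$ be non-contradictory to the GOTD, and write $M_i(v)=M(r_i,v)$. By (b), the values of $M_i$ on these $4n$ vertices lie in an interval of length

$$\rho_i=M_i(p_i)-M_i(c_i)>0 .$$

For $2\le i,j\le n-1$ define

$$B_{ij}=\big[M_i(p_j)-M_i(p_{j-1})\big]+\big[M_i(q_j)-M_i(q_{j+1})\big]+\big[M_i(c_j')-M_i(c_j)\big].$$

The columns of $B$ are linear combinations of columns of a submatrix of $M$, so $\operatorname{rank}B\le\operatorname{rank}M$. By (c),

$$B_{ii}=\rho_i+\big[M_i(q_i)-M_i(p_{i-1})\big]+\big[M_i(c_i')-M_i(q_{i+1})\big]>\rho_i .$$

In the definition of $B_{ij}$, the absolute values of each of the first two brackets sum over $j$ to at most $2\rho_i$, by (a). For the third bracket, the terms with $j\ne i$ are lengths of disjoint intervals and sum to at most $\rho_i$. The term with $j=i$ is also at most $\rho_i$. Thus $\sum_j|B_{ij}|\le6\rho_i<6B_{ii}$, and Lemma 15 gives

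$$\operatorname{rank}M\ge\frac{n-2}{6}\ge\frac{b-31}{48}\ge\frac b{80}.\qquad∎$$

### E. Proof of Theorem 11

We construct graphs for a sequence of sizes. Intermediate values of $N$ are reached by lengthening one pendant path.

**Hyperbolic Space Case** Let $h\ge4$. Take a cycle of length $4h$ with equally spaced vertices $o,x,y,z$ in this order. Attach $n=h^2$ paths of length $2h$ to $o$, so that $N=2h^3+4h$. Write $(i,t)$ for the vertex at depth $t$ on path $i$.

Take a non-contradictory embedding in $\mathcal H^D$, and let $M=\sigma^2$. For $h<t<2h$, let $\alpha_t$ and $\beta_t$ be the minimum and maximum of $M((i,t),(j,t))$ over $i\ne j$.

Consider a pair $(i,t),(j,t)$ and a pair $(k,t+1),(l,t+1)$, named so that $k\ne i$. Two triplets give

$$M((i,t),(j,t))<M((i,t),(k,t+1))<M((l,t+1),(k,t+1)).$$

Hence $\beta_t<\alpha_{t+1}$. For $h<t,t'<2h$, two applications of Lemma 16 give

$$M((1,t'),(2,t'))<4M((1,t'),(2,t))<16M((1,t),(2,t)).$$

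Hence $\alpha_{2h-1}<16\beta_{h+1}$. It follows that $\prod_{t=h+2}^{2h-2}\beta_t/\alpha_t<16$, so some $t$ has $\beta_t/\alpha_t\le16^{1/(h-3)}=1+O(1/h)$.

For this $t$, the matrix $B_{ij}=1-M((i,t),(j,t))/\alpha_t$ is symmetric, with unit diagonal and off-diagonal entries $O(1/h)$. Its rank is at most $D+3$. Lemma 15 gives $D=\Omega(h^2)=\Omega(N^{2/3})$.

**Inner-Product Case** Let $n\ge2$ and $w=4n$. Take a cycle of length $2nw$, and attach a path of length $(n+2)w$ at every $w$-th vertex. Then $N=8n^2(n+3)$ and the maximum degree is three. Write $(j,t)$ for the vertex at depth $t$ on path $j\in\mathbb Z_{2n}$, and put $u_i=(i,0)$ for $i\in[n]$. With $|i-j|$ denoting cyclic distance,

$$d(u_i,(j,t))=w|i-j|+t .$$

Let $M$ be non-contradictory to the GOTD, and write $M_i=M(u_i,\cdot)$. Let $\omega_i(k)$ be the length of the smallest interval containing the values of $M_i$ at distance $k\ge1$ from $u_i$. These intervals are disjoint and increase with $k$. For $p\in[2n]$ put

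$$\mu_i(p)=\sum_{s=1}^{w}\omega_i(pw+s),$$

and let $p_i$ attain the maximum value $\mu_i^*$.

For $t=qw+s$ with $q\in[n]$ and $s\in[w]$, define

$$T_i(j,t)=M_i(j-1,t)+M_i(j+1,t)-M_i(j,t-w)-M_i(j,t+w).$$

There are three cases.

- If $m=|i-j|\notin\{0,n\}$, the four vertices form two pairs at equal distance from $u_i$, with opposite signs in each pair. Hence
$$|T_i(j,t)|\le\omega_i((q+m-1)w+s)+\omega_i((q+m+1)w+s).$$
- If $j=i$, the four distances are $t+w,\ t+w,\ t-w,\ t+w$. The distances $qw+1,\dots,qw+w$ lie strictly between $t-w$ and $t+w$. Hence
$$T_i(j,t)>\mu_i(q)-\omega_i((q+1)w+s).$$
- If $j=i+n$, the first three distances equal $(n-1)w+t$, and the last is $(n+1)w+t$. In the same way,
$$-T_i(j,t)>\mu_i(n+q)-\omega_i((n+q-1)w+s).$$

Every $\omega_i$ term here has the form $\omega_i(pw+s)$ with $p\in[2n]$. Its mean over $s$ is therefore at most $\mu_i^*/w$.

Put $(j_i,q_i)=(i,p_i)$ if $p_i\le n$, and $(j_i,q_i)=(i+n,p_i-n)$ otherwise. For each $s$, define $B_{ik}=T_i(j_k,q_kw+s)$ for $i,k\in[n]$. The three cases give

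$$|B_{ii}|-\sum_{k\ne i}|B_{ik}|>\mu_i^*-e_i(s),$$

where $e_i(s)\ge0$ has mean at most $2n\mu_i^*/w=\mu_i^*/2$. So $e_i(s)\le\mu_i^*$ for at least half of the values of $s$. Some $s$ then satisfies this for at least $n/2$ indices $i$. The corresponding principal submatrix is strictly diagonally dominant, hence invertible. Thus $\operatorname{rank}M\ge n/2=\Omega(N^{1/3})$. ∎

### F. Proofs of Theorems 12 and 13

**Proof of Theorem 12** We start from separator-based distance labels (Gavoille et al., 2004). Every graph of treewidth at most $k$ has a set of at most $k+1$ vertices whose removal leaves components of at most half its size (Robertson and Seymour, 1986). Remove such a separator and recurse on the components, which we call pieces. The recursion has at most $\lfloor\log_2N\rfloor+1$ levels.

Give each vertex a *slot* in $[m]$, determined by the level at which it is removed and its position in its separator. The *hubs* of $u$ are the vertices in the separators of the pieces containing $u$, including the whole graph. Thus $u$ has at most one hub per slot. Any shortest path from $u$ to $v$ contains a common hub, because it meets the separator of the smallest piece containing it.

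For $t\in[m]$, define $\phi_t(u)=e^{-\tau d(u,s)}\boldsymbol e_s\in\mathbb R^N$ if $u$ has a hub $s$ in slot $t$, and $\phi_t(u)=0$ otherwise. Here $\boldsymbol e_s$ is a standard basis vector. Let $\phi_0(u)$ be the nonnegative multiple of $\boldsymbol e_u$ for which $\sum_{t=0}^m\|\phi_t(u)\|^2=m$. For $u\ne v$,

$$\sum_{t=0}^m\|\phi_t(u)-\phi_t(v)\|^2=2m-2\sum_{s\text{ common hub}}e^{-\tau(d(u,s)+d(s,v))}. \tag{5}$$

The last sum lies between $e^{-\tau d(u,v)}$ and $me^{-\tau d(u,v)}$. Fix $\tau$ so large that the left side of (5) is non-contradictory to the GOD.

Each $\phi_t(u)$ lies on a coordinate half-axis. Choose distinct unit-speed rays $\gamma_s$ from one point of $\mathcal H^2$, and map

$$a\boldsymbol e_s\mapsto(\gamma_s(\lambda a),\ \lambda a)\in\mathcal H^2\times\mathbb R\qquad(a\ge0).$$

On distinct rays, the hyperbolic law of cosines gives distance $\lambda(a+a')-O(1)$. After division by $\lambda^2$, the squared product distance therefore tends to $(a+a')^2+(a-a')^2$. On a common ray it equals $2(a-a')^2$. In both cases the limit is $2\|a\boldsymbol e_s-a'\boldsymbol e_{s'}\|^2$. Applying this map to each of $\phi_0,\dots,\phi_m$, with $\lambda$ large, preserves every strict comparison in (5). ∎

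**Proof of Theorem 13** Let the cycle have length $2L$. For a vertex $u$, let $x_u\in[0,2L)$ be the position of the nearest cycle vertex. For $u\ne v$ put

$$\delta=|x_u-x_v|,\qquad\theta=\min\{\delta,\ 2L-\delta\}.$$

Let $\mathcal T$ be the tree obtained by contracting the cycle. Then

$$d_{\mathcal G}(u,v)=d_{\mathcal T}(u,v)+\theta,\qquad \delta(2L-\delta)=\theta(2L-\theta). \tag{6}$$

For large $R$ and $u\ne v$ define

$$\begin{aligned}
D_1(u,v)&=R+\frac{x_u+x_v}{\sqrt2}+\frac{L\delta}{R},\\
D_2(u,v)&=R-\frac{x_u+x_v}{\sqrt2}+\frac{L\,d_{\mathcal T}(u,v)-x_u^2-x_v^2}{R}.
\end{aligned}$$

Both are tree metrics. For $D_1$, attach $u$ to the point $Lx_u/R$ of a segment by an edge of length $R/2+x_u/\sqrt2$. For $D_2$, scale $\mathcal T$ by $L/R$ and attach $u$ to its image by an edge of length $R/2-x_u/\sqrt2-x_u^2/R$.

Expanding the squares and using (6),

$$\begin{aligned}
D_1^2+D_2^2+\theta^2&=2R^2+2L\,d_{\mathcal T}+\delta(2L-\delta)+\theta^2+O(1/R)\\
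&=2R^2+2L\,d_{\mathcal G}+O(1/R).
\end{aligned}$$

Fix $R$ so large that this expression, taken to be zero when $u=v$, is non-contradictory to the GOD. Embed the two trees by Fact 1 at a common scale $\lambda$, and place $u$ at position $\lambda x_u$ on a circle of length $2\lambda L$. The squared product distance divided by $\lambda^2$ tends to $D_1^2+D_2^2+\theta^2$. A large $\lambda$ gives the required embedding. ∎
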